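\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The Extrapolated Iteratively Reweighted $\ell_1$ Method\\ Converges Linearly for All but Finitely Many $p$}
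\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extrapolated iteratively reweighted $\ell_1$ method minimizes a smooth loss plus $\lambda\|x\|_p^p$, where $0<p<1$. Wang, Zeng and Wang proved a convergence rate for it that is linear or sublinear according to a Kurdyka--\L ojasiewicz (KL) exponent, which is usually unknown. We show that sublinear convergence is confined to finitely many values of $p$. For every semialgebraic loss with Lipschitz gradient and every $\lambda>0$, there is a finite set of exponents outside which all stationary points are nondegenerate and the method converges linearly. The same holds when the gradient of the loss is built from semialgebraic maps and exponentials, as in logistic regression. The data are arbitrary and are not perturbed, and nothing is assumed about the limit point. The proof rests on Ax's theorem on functional transcendence. We also bound the number of exceptional exponents and give an arithmetic test for least squares. Examples show that exceptions do occur, and that one logarithm in the gradient can make a whole interval of exponents exceptional.
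\end{abstract}

\section{Introduction}

Sparse solutions in regression and signal recovery are often computed from the model
\begin{equation}\tag{P}\label{P}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p,
\end{equation}
where $f$ is a continuously differentiable loss, $\lambda>0$ and $p\in(0,1)$. The penalty is neither convex nor Lipschitz continuous, and the realistic goal of an algorithm is a stationary point.

Iteratively reweighted $\ell_1$ methods \cite{CWB,Lu,WZWrel} replace the penalty at each step by a weighted $\ell_1$ norm. Yu and Pong \cite{YP} combined them with extrapolation for Lipschitz continuous penalties. Wang, Zeng and Wang \cite{WZW} did so for \eqref{P}, with smoothing parameters that tend to zero. The main theorem of \cite[Section~4]{WZW} assumes that an auxiliary function has KL exponent $\theta$ at the limit $x^*$. It gives linear convergence if $\theta\le\frac12$, and
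\begin{equation}\label{eq:old}
\|x^k-x^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)\qquad\text{if }\theta\in(\tfrac12,1).
\end{equation}
That paper verifies the hypothesis for semialgebraic $f$ and rational $p$, but without information on $\theta$. The resulting guarantee is therefore some unspecified negative power of $k$.

For least squares with the SCAD or MCP penalty, the exponent is always $\frac12$ \cite{LP}. For \eqref{P} this is false, and the positive results that we know are of two kinds. Results of the first kind make an assumption on the limit point. Hu, Li, Meng and Yang \cite{HLMY} obtain linear convergence for least squares when the limit is a local minimizer; see \cite[Section~5.4]{LMY} for the corresponding KL exponent. For more general losses one assumes the exponent $\frac12$ \cite{WPY} or a positive definite reduced Hessian \cite{BLY}. Results of the second kind perturb the loss. Bai, Hu, Wang and Yang \cite[Theorem~2.8]{BHWY} use Sard's theorem to show, for $f$ of class $C^2$, that $F(x)-v^Tx$ has only nondegenerate stationary points for almost every $v\in\R^n$. Drusvyatskiy, Ioffe and Lewis \cite{DIL} give a general semialgebraic theory of such perturbations. These arguments use $n$ free parameters, and they give no information on a fixed loss.

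We fix both $f$ and $\lambda$, and prove that the method of \cite{WZW} converges linearly for all but finitely many $p\in(0,1)$. This is Theorem~\ref{thm:main}. It differs from the work above in the following ways.
\begin{enumerate}
\item The unspecified rate \eqref{eq:old} becomes a linear rate, with no change to the algorithm and with no KL or second-order hypothesis. The result covers semialgebraic losses, including those that are not twice differentiable, and also the logistic and softmax losses.
\item The data need not be generic. The finite exceptional set depends only on $f$ and $\lambda$. Outside it, every stationary point is nondegenerate (Theorem~\ref{thm:finite}) and $F$ has KL exponent $\frac12$ everywhere (Corollary~\ref{cor:KL}).
\item The exceptional set can be controlled. For polynomial losses its size is bounded in terms of $n$ and the degree (Proposition~\ref{prop:count}). For least squares with integer data, a rational $p$ can give a degenerate stationary point with independent active columns only if its denominator divides an explicit integer (Theorem~\ref{thm:rational}).
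\item Neither the exceptional set nor the restriction on the loss can simply be dropped (Theorem~\ref{thm:sharp}). Any finite list of exponents is exceptional for some least squares problem, so no such theorem holds for a prescribed value like $p=\frac12$. Under the KL hypothesis of \cite{WZW} alone, linear convergence can fail on an interval of exponents.
\end{enumerate}

The idea of the proof is as follows. At a degenerate stationary point, $1-p$ is an eigenvalue of a problem formed from $x$ and the derivatives of $f$. Along a curve $x(p)$ of such points, and for semialgebraic $f$, the exponent $p$ is therefore algebraic over the coordinates $x_i(p)$. Stationarity then makes every $|x_i(p)|^p$ algebraic over them too. Ax's theorem \cite{Ax} forbids this. Bays, Kirby and Wilkie \cite{BKW} applied Ax's theorem to generic real powers, and our Lemma~\ref{lem:key} adapts their idea of comparing linear relations over $\Q$ and over $\Q(p)$. Ax's theorem is also used in \cite{AR} to prove that a Gaussian mixture has finitely many modes. We do not know of an earlier application to KL exponents or convergence rates.

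\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\partial$ for the limiting subdifferential. Inequalities between vectors are componentwise. The support of $x$ is $\Ical(x)=\{i:x_i\ne0\}$, and $\R^{\Ical}$ is the subspace of vectors in $\R^n$ that vanish outside $\Ical$. For $i\in\Ical(x)$ put
\[
\nabla_iF(x)=\nabla_if(x)+\lambda p|x_i|^{p-1}\sign(x_i),
\]
and let $\nabla_{\Ical}F=(\nabla_iF)_{i\in\Ical}$. The subdifferential of $|t|^p$ at $0$ is $\R$, so
\begin{equation}\label{eq:dist}
\dist(0,\partial F(x))=\|\nabla_{\Ical(x)}F(x)\|.
\end{equation}
A point is \emph{stationary} if this number is zero. In particular, the origin is stationary.

\subsection{Kurdyka--\L ojasiewicz exponent and the class of losses}\label{sec:class}

\begin{definition}[KL exponent]
A continuous function $g$ has KL exponent $\theta\in[0,1)$ at $x^*$ if there is $c>0$ such that $\dist(0,\partial g(x))\ge c\,(g(x)-g(x^*))^\theta$ for all $x$ near $x^*$ with $g(x)>g(x^*)$.
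\end{definition}

A set is \emph{semialgebraic} if membership in it is determined by the signs of finitely many real polynomials. A map is semialgebraic if its graph is.

\begin{definition}[The class $\Fcal$]\label{def:class}
A differentiable function $f:\R^n\to\R$ belongs to $\Fcal$ if, for some $N\ge0$,
\[
\nabla f(x)=\Phi(Z_N(x)),\qquad Z_0(x)=x,\qquad Z_j(x)=\big(Z_{j-1}(x),\,e^{h_j(Z_{j-1}(x))}\big)\quad(1\le j\le N).
\]
Here $Z_j$ takes its values in an open semialgebraic set $U_j\subseteq\R^{n+j}$, and the maps $h_j:U_{j-1}\to\R$ and $\Phi:U_N\to\R^n$ are semialgebraic and locally Lipschitz. We write $Z=Z_N$.
\end{definition}

The case $N=0$ contains every semialgebraic $f$ with locally Lipschitz gradient. Examples are polynomials and the least squares, Huber, squared hinge and Tukey losses. It also contains the Cauchy loss $\sum_j\log(1+(a_j^Tx-b_j)^2)$, whose gradient is rational. Allowing $N>0$ adds the logistic loss $\sum_j\log(1+e^{-b_ja_j^Tx})$, as well as the softmax cross-entropy, log-cosh and Welsch losses.

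The difference quotients of a locally Lipschitz semialgebraic map along a ray are bounded and semialgebraic, so they have a one-sided limit. By the Tarski--Seidenberg theorem, this directional derivative is semialgebraic jointly in the point and the direction. The chain rule holds for locally Lipschitz, directionally differentiable maps. Hence for $f\in\Fcal$ there is a semialgebraic map $\Psi:U_N\times\R^n\to\R^n$ with
\begin{equation}\label{eq:H}
H(x;d):=\lim_{t\downarrow0}\frac{\nabla f(x+td)-\nabla f(x)}{t}=\Psi(Z(x),d).
\end{equation}

By \emph{definable} we mean definable, with real parameters, in the o-minimal structure $\R_{\mathrm{an},\exp}$. This includes every set described by a first-order formula in polynomials and $\exp$. We use the following facts from \cite{vdD,vdDM}.
\begin{enumerate}
\item[(D1)] A definable subset of $\R$ is a finite union of points and intervals.
\item[(D2)] A definable family of nonempty sets has a definable selection.
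\item[(D3)] A definable function on an interval is real analytic outside a finite set.
\item[(D4)] The cardinalities in a definable family of finite sets are bounded.
\end{enumerate}

\section{The extrapolated iteratively reweighted $\ell_1$ method}

Algorithm~\ref{alg} is the method of \cite{WZW}. This section recalls its basic properties. The arguments are those of \cite[Sections~2 and~3]{WZW} and \cite{WZWrel}, and we include them to keep the paper self-contained.

\begin{algorithm}[ht]
\caption{Extrapolated iteratively reweighted $\ell_1$ method \cite{WZW}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\mu\in(0,1)$, $\beta>0$, $\bar\alpha\in[0,1)$, $\epsilon^0\in(0,\infty)^n$ and $x^{-1}=x^0\in\R^n$.
\FOR{$k=0,1,2,\dots$}
\STATE Choose $\alpha^k\in[0,\bar\alpha]$. Set $y^k=x^k+\alpha^k(x^k-x^{k-1})$ and $w_i^k=p(|x_i^k|+\epsilon_i^k)^{p-1}$.
\STATE Set $x^{k+1}=\argmin_x\big\{\nabla f(y^k)^Tx+\frac\beta2\|x-y^k\|^2+\lambda\sum_iw_i^k|x_i|\big\}$.
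\STATE Choose $\epsilon^{k+1}$ with $0<\epsilon^{k+1}\le\mu\epsilon^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Define
\[
F(x,\epsilon)=f(x)+\lambda\sum_{i=1}^n(|x_i|+\epsilon_i)^p,\qquad s_k=\|x^k-x^{k-1}\|,\qquad \psi_k=F(x^k,\epsilon^k)+\frac\beta2s_k^2.
\]

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] $\nabla f$ is Lipschitz continuous with constant $L_f<\beta$.
\item[(ii)] For some $\rho\ge0$, the function $f+\frac\rho2\|\cdot\|^2$ is convex and $\bar\alpha^2(\beta+\rho)<\beta$.
\item[(iii)] The set $\{x:F(x)\le F(x^0,\epsilon^0)\}$ is bounded.
\end{enumerate}
\end{assumption}

The descent estimate in \cite{WZW} uses convexity of $f$. That is the case $\rho=0$, where (ii) allows every $\bar\alpha<1$. For nonconvex $f$ one may always take $\rho=L_f$; a restriction of this form on the extrapolation appears in \cite{WCP}. Condition (iii) holds for every starting point if $f$ is bounded below.

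\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass} hold, and put $c_0=\frac12(\beta-\bar\alpha^2(\beta+\rho))>0$. Then:
\begin{enumerate}
\item[(i)] $\psi_k-\psi_{k+1}\ge c_0s_k^2$ for all $k$.
\item[(ii)] The sequence $\{x^k\}$ is bounded, and $s_k\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Concavity of $t^p$ and $\epsilon^{k+1}\le\epsilon^k$ give
\[
(|x_i^{k+1}|+\epsilon_i^{k+1})^p\le(|x_i^k|+\epsilon_i^k)^p+w_i^k(|x_i^{k+1}|-|x_i^k|).
\]
Also $f(x^{k+1})\le f(y^k)+\nabla f(y^k)^T(x^{k+1}-y^k)+\frac\beta2\|x^{k+1}-y^k\|^2$. The subproblem is $\beta$-strongly convex, so its objective at $x^{k+1}$ is at least $\frac\beta2s_{k+1}^2$ below its objective at $x^k$. Together these give
\begin{align*}
\psi_{k+1}&\le f(y^k)+\nabla f(y^k)^T(x^k-y^k)+\frac\beta2\|x^k-y^k\|^2+\lambda\sum_i(|x_i^k|+\epsilon_i^k)^p\\
&\le F(x^k,\epsilon^k)+\frac{\beta+\rho}2\|x^k-y^k\|^2\ \le\ \psi_k-c_0s_k^2.
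\end{align*}

(ii) Since $F(x^k)\le\psi_k\le\psi_0=F(x^0,\epsilon^0)$, the iterates are bounded. Hence $\psi_k$ is bounded below, and (i) gives $\sum_ks_k^2<\infty$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let Assumption~\ref{ass} hold. There are an index set $\Ical^*$, an integer $k_0$ and constants $\tau,C_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] For $k\ge k_0$, the vector $\sign(x^k)$ is constant, $\Ical(x^k)=\Ical^*$, and $|x_i^k|>\tau$ for $i\in\Ical^*$.
\item[(ii)] For $k\ge k_0$, we have $\|\nabla_{\Ical^*}F(x^k)\|\le C_0(s_k+s_{k+1}+\mu^k)$.
\item[(iii)] Every cluster point of $\{x^k\}$ is stationary and has support $\Ical^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $x_i^{k+1}\neq0$, optimality in the subproblem reads
\begin{equation}\label{eq:opt}
\nabla_if(y^k)+\beta(x_i^{k+1}-y_i^k)+\lambda w_i^k\sign(x_i^{k+1})=0.
\end{equation}
The first two terms are bounded uniformly in $k$. So there is $\tau>0$ such that $x_i^{k+1}\ne0$ implies $|x_i^k|+\epsilon_i^k\ge2\tau$. Once $\epsilon_i^k<\tau$, a coordinate with $|x_i^k|\le\tau$ vanishes at the next step and at all later steps. Thus each coordinate is either eventually zero or eventually larger than $\tau$ in absolute value. In the second case its sign is eventually constant, because $s_k\to0$.

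(ii) For $k\ge k_0$ and $i\in\Ical^*$, subtract \eqref{eq:opt} from $\nabla_iF(x^k)$. By (i),
\[
\|\nabla_{\Ical^*}F(x^k)\|\le(L_f+\beta)s_k+\beta s_{k+1}+\lambda p(1-p)\tau^{p-2}\|\epsilon^k\|,
\]
and $\|\epsilon^k\|\le\mu^k\|\epsilon^0\|$.

(iii) Pass to the limit in (i) and (ii).
\end{proof}

\section{Nondegeneracy of stationary points}

This section concerns problem \eqref{P} and does not involve the algorithm. We fix $f\in\Fcal$ and $\lambda>0$, and let $p$ vary.

\begin{definition}
A stationary point $x$ with support $\Ical$ is \emph{degenerate} if some nonzero $d\in\R^{\Ical}$ satisfies
\begin{equation}\label{eq:deg}
H_i(x;d)=\lambda p(1-p)|x_i|^{p-2}d_i\qquad\text{for all }i\in\Ical.
\end{equation}
The \emph{exceptional set} $\Ecal(f,\lambda)$ consists of those $p\in(0,1)$ for which \eqref{P} has a degenerate stationary point.
\end{definition}

The origin is always nondegenerate. If $f$ is $C^2$, degeneracy means that the Hessian of the restriction of $F$ to $\R^{\Ical}$ is singular. In general $H(x;\cdot)$ is only positively homogeneous, but it still has finitely many eigenvalues.

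\begin{lemma}\label{lem:spectrum}
Fix $x\in\R^n$, a nonempty index set $\Ical$ and numbers $D_i>0$ for $i\in\Ical$. There are only finitely many $t\in\R$ for which the system $H_i(x;d)=tD_id_i$, $i\in\Ical$, has a nonzero solution $d\in\R^{\Ical}$.
\end{lemma}

\begin{proof}
Consider the functions $d\mapsto\eta^{-2}\big(f(x+\eta d)-f(x)-\eta\nabla f(x)^Td\big)$ as $\eta\downarrow0$. They vanish at $0$. Their gradients converge pointwise to $H(x;\cdot)$, and on each bounded set they have a common Lipschitz constant for small $\eta$. The gradients therefore converge locally uniformly. Hence $H(x;\cdot)=\nabla q$ for a $C^1$ function $q$ with $q(0)=0$. Positive homogeneity gives $q(d)=\frac12d^TH(x;d)$.

Scale a nonzero solution so that $\sum_{i\in\Ical}D_id_i^2=1$. Then $t=2q(d)$. The set of all normalized solutions, for all $t$, is semialgebraic, so it is a finite union of connected $C^1$ manifolds. Along a $C^1$ path $d(s)$ in this set,
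\[
\frac{\mathrm d}{\mathrm ds}q(d(s))=2q(d(s))\sum_{i\in\Ical}D_id_i(s)d_i'(s)=0.
\]
Thus $q$ is constant on each of these manifolds.
\end{proof}

Let $J$ be a nonempty open interval. Let $\Mcal$ be the field of fractions of the ring of real analytic functions on $J$. We denote the variable by $p$ and regard it as an element of $\Mcal$, transcendental over $\R$. The constants of the derivation $\mathrm d/\mathrm dp$ on $\Mcal$ are the real numbers. For this differential field, \cite[Theorem~3]{Ax} reads as follows.

\begin{theorem}[Ax]\label{thm:Ax}
Let $v_1,\dots,v_r$, with $r\ge1$, be real analytic functions on $J$. If no nontrivial $\Q$-linear combination of them is constant, then
\[
\trdeg_{\R}\R(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})\ge r+1.
\]
\end{theorem}

The next lemma turns semialgebraic conditions into algebraic dependence in $\Mcal$. The one after it gives the obstruction to such dependence.

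\begin{lemma}\label{lem:alg}
Let $\Scal\subseteq\R^m\times\R$ be semialgebraic, and let $z:J\to\R^m$ and $v:J\to\R$ be analytic. Suppose that for each $p\in J$ the set $\{t:(z(p),t)\in\Scal\}$ is finite and contains $v(p)$. Then $v$ is algebraic over the subfield $\R(z_1,\dots,z_m)$ of $\Mcal$.
\end{lemma}

\begin{proof}
Let $\Scal$ be described by the signs of polynomials $P_1,\dots,P_l$, and suppose that $v$ is transcendental over $\R(z_1,\dots,z_m)$. For each $j$ there are two cases. Either $P_j(z(p),t)=0$ for all $p\in J$ and $t\in\R$, or the analytic function $p\mapsto P_j(z(p),v(p))$ is not identically zero. Choose $p_0\in J$ at which none of the functions of the second kind vanishes. Then each $P_j(z(p_0),t)$ has constant sign for $t$ near $v(p_0)$. So $\{t:(z(p_0),t)\in\Scal\}$ contains an interval, a contradiction.
\end{proof}

\begin{lemma}\label{lem:key}
Let $u_1,\dots,u_l$ and $g_1,\dots,g_N$ be analytic on $J$, with $l\ge1$ and $N\ge0$. Let $\K$ be the field of all elements of $\Mcal$ that are algebraic over
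\[
\R(e^{u_1},\dots,e^{u_l},e^{g_1},\dots,e^{g_N}).
\]
Then the functions $p$, $g_1,\dots,g_N$ and $e^{pu_1},\dots,e^{pu_l}$ cannot all belong to $\K$.
\end{lemma}

\begin{proof}
Suppose that they all do. Let $V$ be the $\Q$-vector space spanned by the real constants, the $u_i$ and the $g_j$. Among the $u_i$ and $g_j$, choose a basis $v_1,\dots,v_r$ of $V/\R$. Each $e^{u_i}$ and each $e^{g_j}$ is a constant times a product of rational powers of $e^{v_1},\dots,e^{v_r}$. Therefore
\begin{equation}\label{eq:trK}
\trdeg_\R\K\le r.
\end{equation}
In particular $r\ge1$, since $p\in\K$.

Let $W=V+\sum_i\Q\,pu_i$. After renumbering, $pu_1,\dots,pu_m$ is a basis of $W/V$ for some $0\le m\le l$. Then the $r+m$ functions
\begin{equation}\label{eq:list}
v_1,\dots,v_r,\ pu_1,\dots,pu_m
\end{equation}
are $\Q$-linearly independent modulo constants, and their exponentials lie in $\K$.

We claim that the field $\mathbb L=\K(u_1,\dots,u_m)$ contains all of $u_1,\dots,u_l$. For each $i\le l$ we can write
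\[
pu_i=\sum_{j=1}^lM_{ij}u_j+\sum_{j=1}^mB_{ij}\,pu_j+\kappa_i,
\]
where $M_{ij},B_{ij}\in\Q$, and $\kappa_i$ is a constant plus a rational combination of $g_1,\dots,g_N$. Since $p$ and $\kappa_i$ lie in $\K$, the vector $(p\,\mathrm{Id}-M)u$ has its entries in $\mathbb L$. The determinant of $p\,\mathrm{Id}-M$ is a monic polynomial in $p$, so it is a nonzero element of $\K$. The matrix is thus invertible over $\K$, and the claim follows.

Consequently $\mathbb L$ contains the functions \eqref{eq:list} and their exponentials. Theorem~\ref{thm:Ax} gives $\trdeg_\R\mathbb L\ge r+m+1$. But \eqref{eq:trK} gives $\trdeg_\R\mathbb L\le r+m$, a contradiction.
\end{proof}

We can now prove the central result.

\begin{theorem}\label{thm:finite}
For every $f\in\Fcal$ and every $\lambda>0$, the set $\Ecal(f,\lambda)$ is finite.
\end{theorem}

\begin{proof}
The set of pairs $(p,x)$ such that $p\in(0,1)$ and $x$ is a degenerate stationary point is definable, by \eqref{eq:H}. Suppose that $\Ecal(f,\lambda)$ is infinite. There are finitely many sign patterns, so one of them occurs for infinitely many $p$. By (D1) and (D2) there are an open interval $J\subseteq(0,1)$ and a definable map $x:J\to\R^n$ such that $x(p)$ is a degenerate stationary point for the exponent $p$, and $\sign(x(p))$ is constant. The common support $\Ical$ is nonempty.

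By (D3) we may shrink $J$ so that the functions
\[
x_i(p),\qquad g_j(p):=h_j(Z_{j-1}(x(p))),\qquad G_i(p):=\nabla_if(x(p))
\]
are all analytic. Put $u_i=\log|x_i|$ for $i\in\Ical$, and
\[
z(p):=Z(x(p))=\big(x(p),e^{g_1(p)},\dots,e^{g_N(p)}\big).
\]
Each $x_i$ is either $0$ or $\pm e^{u_i}$. So the field $\K$ that Lemma~\ref{lem:key} associates with $(u_i)_{i\in\Ical}$ and $g_1,\dots,g_N$ consists exactly of the elements of $\Mcal$ algebraic over $\R(z)$. Lemma~\ref{lem:alg}, applied to the graphs of $h_j$ and of $\Phi_i$, shows that
\begin{equation}\label{eq:inK}
g_j\in\K\quad\text{and}\quad G_i\in\K\qquad\text{for all }i,j.
\end{equation}

Next we show that $p\in\K$. Consider the semialgebraic set
\[
\Scal=\Big\{(\zeta,t)\in U_N\times\R:\ \exists\,d\in\R^{\Ical}\setminus\{0\}\ \ \forall i\in\Ical,\ \ \zeta_i\Psi_i(\zeta,d)+(1-t)\Phi_i(\zeta)d_i=0\Big\}.
\]
Fix $p\in J$. Stationarity gives
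\begin{equation}\label{eq:D}
D_i:=-\frac{G_i(p)}{x_i(p)}=\lambda p|x_i(p)|^{p-2}>0\qquad(i\in\Ical).
\end{equation}
Hence $(z(p),t)\in\Scal$ if and only if the system $H_i(x(p);d)=(1-t)D_id_i$, $i\in\Ical$, has a nonzero solution in $\R^{\Ical}$. By Lemma~\ref{lem:spectrum} this holds for only finitely many $t$. By \eqref{eq:deg} it holds for $t=p$. Lemma~\ref{lem:alg} now gives $p\in\K$.

Finally, \eqref{eq:inK} and \eqref{eq:D} give
\[
e^{pu_i}=|x_i|^p=-\frac{x_iG_i}{\lambda p}\in\K\qquad(i\in\Ical).
\]
Thus $p$, the $g_j$ and the $e^{pu_i}$ all lie in $\K$. This contradicts Lemma~\ref{lem:key}.
\end{proof}

\section{Global convergence}

Nondegeneracy gives an error bound, which takes the place of the KL assumption.

\begin{lemma}\label{lem:eb}
Let $f\in\Fcal$, and let $x^*$ be a nondegenerate stationary point with support $\Ical$. There are $\eta,\sigma,C_1>0$ such that every $x\in\R^{\Ical}$ with $\|x-x^*\|<\eta$ has support $\Ical$ and satisfies
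\begin{equation}\label{eq:eb}
\sigma\|x-x^*\|\le\|\nabla_{\Ical}F(x)\|,\qquad |F(x)-F(x^*)|\le C_1\|x-x^*\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The case $\Ical=\emptyset$ is trivial. Otherwise $\nabla_{\Ical}F$ is Lipschitz near $x^*$ and vanishes at $x^*$, which gives the second inequality. If the first fails for all $\eta,\sigma>0$, there are $t_j\downarrow0$ and unit vectors $d^j\to d$ in $\R^{\Ical}$ with $\nabla_{\Ical}F(x^*+t_jd^j)/t_j\to0$. By Lipschitz continuity we may replace $d^j$ by $d$. The limit then says that $d$ solves \eqref{eq:deg} at $x^*$, a contradiction.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
Let $f\in\Fcal$, and let Assumption~\ref{ass} hold. If a cluster point $x^*$ of $\{x^k\}$ is nondegenerate, then $x^k\to x^*$, and there is $C_2>0$ such that
\begin{equation}\label{eq:ek}
\|x^k-x^*\|\le C_2(s_k+s_{k+1}+\mu^k)\qquad\text{for all large }k.
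\end{equation}
In particular, $\{x^k\}$ converges whenever $p\notin\Ecal(f,\lambda)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sign}, $x^*$ has support $\Ical^*$. Take $\eta$ and $\sigma$ from Lemma~\ref{lem:eb}. For all large $k$ we have $x^k\in\R^{\Ical^*}$, $s_{k+1}<\eta/2$ and $\|\nabla_{\Ical^*}F(x^k)\|<\sigma\eta/2$. If such an iterate satisfies $\|x^k-x^*\|<\eta$, then \eqref{eq:eb} gives $\|x^k-x^*\|<\eta/2$, and so $\|x^{k+1}-x^*\|<\eta$. Since $x^*$ is a cluster point, \eqref{eq:eb} applies to all late iterates. Lemma~\ref{lem:sign}(ii) then gives \eqref{eq:ek}, whose right side tends to zero.
\end{proof}

\section{Local convergence rate}

The passage from an error bound to a linear rate follows the usual pattern; compare \cite{LP,WCP}.

\begin{lemma}\label{lem:linear}
Let $f\in\Fcal$, let Assumption~\ref{ass} hold, and let $x^*$ be a nondegenerate cluster point of $\{x^k\}$. Then there are $c>0$ and $\gamma\in(0,1)$ such that
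\begin{equation}\label{eq:linear}
\|x^k-x^*\|\le c\,\gamma^k\quad\text{and}\quad|F(x^k)-F(x^*)|\le c\,\gamma^{2k}\qquad\text{for all }k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Put $r_k=\psi_k-F(x^*)$. By Lemma~\ref{lem:descent} and Theorem~\ref{thm:global}, $r_k$ is nonincreasing and tends to $0$. Since $(a+b)^p\le a^p+b^p$ for $a,b\ge0$,
\[
r_k\le|F(x^k)-F(x^*)|+\lambda\mu^{pk}\sum_i(\epsilon_i^0)^p+\frac\beta2s_k^2.
\]
By \eqref{eq:eb} and \eqref{eq:ek}, the right side is $O(s_k^2+s_{k+1}^2+\mu^{pk})$. Lemma~\ref{lem:descent}(i) gives $c_0(s_k^2+s_{k+1}^2)\le r_k-r_{k+2}$. So there are $C_3>1$ and $k_1$ with $r_k\le C_3(r_k-r_{k+2}+\mu^{pk})$ for $k\ge k_1$. Equivalently,
\[
r_{k+2}\le(1-1/C_3)\,r_k+\mu^{pk}\qquad(k\ge k_1).
\]
Choose $\gamma\in(0,1)$ with $\gamma^2\ge\mu^p$ and $\gamma^4>1-1/C_3$. Choose $C_4$ so large that $C_4(\gamma^4-1+1/C_3)\ge1$ and that $r_k\le C_4\gamma^{2k}$ for $k\le k_1+1$. By induction, $r_k\le C_4\gamma^{2k}$ for all $k$.

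Now $c_0s_k^2\le r_k$ gives $s_k=O(\gamma^k)$. Since $\mu\le\gamma$, the first bound in \eqref{eq:linear} follows from \eqref{eq:ek}, and the second follows from \eqref{eq:eb}.
\end{proof}

Our main theorem follows.

\begin{theorem}[Linear convergence]\label{thm:main}
Let $f\in\Fcal$ and $\lambda>0$. There is a finite set $\Ecal\subset(0,1)$, depending only on $f$ and $\lambda$, with the following property. For every $p\in(0,1)\setminus\Ecal$, every sequence generated by Algorithm~\ref{alg} under Assumption~\ref{ass} converges to a nondegenerate stationary point $x^*$ of \eqref{P}, and
\[
\|x^k-x^*\|\le c\,\gamma^k,\qquad|F(x^k)-F(x^*)|\le c\,\gamma^{2k}\qquad(k\ge0)
\]
for some $c>0$ and $\gamma\in(0,1)$.
\end{theorem}

\begin{proof}
Take $\Ecal=\Ecal(f,\lambda)$, which is finite by Theorem~\ref{thm:finite}. The sequence has a stationary cluster point by Lemmas~\ref{lem:descent} and~\ref{lem:sign}. This point is nondegenerate because $p\notin\Ecal$, so Lemma~\ref{lem:linear} applies.
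\end{proof}

As in \cite{WZW}, the constants depend on the problem and on the run. We do not bound the number of steps before the support settles.

Theorem~\ref{thm:finite} also gives a KL exponent for $F$ itself, which is the hypothesis behind linear rates for many other methods. The reduction to the support in the next proof follows \cite[Proposition~2.9]{WPY}.

\begin{corollary}\label{cor:KL}
If $f\in\Fcal$ and $p\in(0,1)\setminus\Ecal(f,\lambda)$, then $F$ has KL exponent $\frac12$ at every point of $\R^n$.
\end{corollary}

\begin{proof}
Near a nonstationary point, $\dist(0,\partial F(x))$ is bounded away from zero, because $F$ is continuous and $\partial F$ has a closed graph. The inequality is then immediate. Let $x^*$ be stationary with support $\Ical$, and let $x$ be close to $x^*$. If $x\in\R^{\Ical}$, use \eqref{eq:dist} and \eqref{eq:eb}. Otherwise $x$ has a small nonzero coordinate $x_i$ with $i\notin\Ical$, and
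\[
\dist(0,\partial F(x))\ge\lambda p|x_i|^{p-1}-|\nabla_if(x)|\ge1\ge|F(x)-F(x^*)|^{1/2}.\qedhere
\]
\end{proof}

\section{The exceptional exponents}

\subsection{The number of exceptions}

We use Khovanskii's bound \cite{Kh} in the following form; see \cite[Section~3]{GV}. Let $\varphi_1,\dots,\varphi_r$ be analytic on $\R^m$. Suppose that every first partial derivative of $\varphi_j$ is a polynomial of degree at most $a$ in the coordinates and $\varphi_1,\dots,\varphi_j$. Consider finitely many polynomials of degree at most $b$ in the coordinates and $\varphi_1,\dots,\varphi_r$, where $a,b\ge1$. Their common zero set has at most $2^{r(r-1)/2}(Cm(a+b))^{m+r}$ connected components, where $C$ is an absolute constant.

\begin{proposition}\label{prop:count}
\begin{enumerate}
\item[(i)] Let $f_\omega\in\Fcal$ depend on a parameter $\omega$ in a definable set, and let $(\omega,x)\mapsto\nabla f_\omega(x)$ be definable. Then $|\Ecal(f_\omega,\lambda)|$ is bounded independently of $\omega$ and $\lambda$.
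\item[(ii)] There is an absolute constant $C'$ such that $|\Ecal(f,\lambda)|\le2^{2n^2}(C'nq)^{4n+2}$ for every polynomial $f$ of degree $q\ge2$ and every $\lambda>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The sets $\Ecal(f_\omega,\lambda)$ form a definable family, and they are finite by Theorem~\ref{thm:finite}. Apply (D4).

(ii) Fix a sign pattern with nonempty support $\Ical$. Substitute $x_i=\pm e^{u_i}$ for $i\in\Ical$, and $x_i=0$ otherwise. The degenerate stationary points with this pattern are described by the equations
\begin{gather*}
x_i\nabla_if(x)+\lambda pe^{pu_i}=0,\qquad x_i[\nabla^2f(x)d]_i+(1-p)\nabla_if(x)d_i=0\qquad(i\in\Ical),\\
\|d\|^2=1,\qquad p(1-p)t^2=1,
\end{gather*}
in the unknowns $(u,d,p,t)\in\R^{\Ical}\times\R^{\Ical}\times\R^2$. The last equation expresses $0<p<1$. Khovanskii's bound applies to the functions $e^{u_i}$ and $e^{pu_i}$, with $r\le2n$, $m\le2n+2$, $a=2$ and $b=q+2$. By Theorem~\ref{thm:finite}, the coordinate $p$ takes finitely many values on the solution set, so it is constant on each connected component. Sum the bound over the fewer than $3^n$ sign patterns.
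\end{proof}

For logistic regression, (i) gives a bound that depends only on the size of the data matrix. For least squares, (ii) shows that $O(n^2+\log(1/\delta))$ random binary digits of $p$ suffice to avoid the exceptional set with probability at least $1-\delta$, whatever the data are.

\subsection{Rational exponents in least squares}

For least squares there is also a deterministic test, similar to the rational root test for polynomials. Rational data can be made integral by multiplying $F$ by the square of a suitable integer.

\begin{theorem}\label{thm:rational}
Let $f(x)=\frac12\|Ax-b\|^2$, where $A$ and $b$ have integer entries, and let $\lambda$ be a positive integer. Let $\Delta$ be the least common multiple of $1$ and the nonzero principal minors of $A^TA$. Let $p\in(0,1)$ be a rational number whose denominator in lowest terms does not divide $\lambda\Delta^3$. Then every stationary point $x$ for which the columns of $A$ indexed by $\Ical(x)$ are linearly independent is nondegenerate. In particular, $p\notin\Ecal(f,\lambda)$ if $A$ has full column rank.
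\end{theorem}

\begin{proof}
Some prime divides the denominator of $p$ to a higher power than it divides $\lambda\Delta^3$. As in Monsky's argument \cite{Mo}, we extend the valuation at this prime from $\Q$ to $\R$. Using the Gauss extension on a transcendence basis and then extending to the algebraic extension $\R$, we obtain a map $v:\R\to\Q\cup\{\infty\}$ that is finite on nonzero numbers and satisfies
\[
v(st)=v(s)+v(t),\qquad v(s+t)\ge\min\{v(s),v(t)\}.
\]
The second relation is an equality when $v(s)\ne v(t)$. Also $v(|t|^r)=r\,v(t)$ for $t\neq0$ and $r\in\Q$. Put $\kappa=-v(p)$, $\nu=v(\lambda)\ge0$ and $\delta=v(\Delta)\ge0$. Then
\[
\kappa>\nu+3\delta,\qquad v(1-p)=-\kappa.
\]

Suppose that $x$ is a degenerate stationary point with support $\Ical$, and that the corresponding submatrix $A_{\Ical}$ has independent columns. Let $Q=A_{\Ical}^TA_{\Ical}$ and $h=A_{\Ical}^Tb$. Since $Q$ is positive definite, all its principal minors divide $\Delta$. Let $D$ be the diagonal matrix with entries $D_i=\lambda p|x_i|^{p-2}$, $i\in\Ical$. Then
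\begin{equation}\label{eq:val}
(Q+D)x_{\Ical}=h,\qquad\det(Q-(1-p)D)=0,\qquad v(D_i)=\nu-\kappa-(2-p)v(x_i).
\end{equation}

If $v(D_i)<\kappa$ for all $i$, then every entry of $((1-p)D)^{-1}Q$ has positive valuation. The determinant of $\mathrm{Id}-((1-p)D)^{-1}Q$ then has valuation zero, contrary to \eqref{eq:val}. So $v(D_j)\ge\kappa$ for some $j\in\Ical$. For this index, $-(2-p)v(x_j)\ge2\kappa-\nu>2\delta$, and hence
\begin{equation}\label{eq:val1}
v(x_j)+\delta<0.
\end{equation}
Let $S=\{i\in\Ical:v(D_i)>\delta\}$, which contains $j$, and let $T=\Ical\setminus S$. For $i\in T$,
\[
(2-p)\big(v(x_i)-v(x_j)\big)=v(D_j)-v(D_i)\ge\kappa-\delta>2\delta,
\]
so $v(x_i)>v(x_j)+\delta$. Together with \eqref{eq:val1}, this shows that every entry on the right side of
\[
(Q_{SS}+D_{SS})\,x_S=h_S-Q_{ST}x_T
\]
has valuation greater than $v(x_j)+\delta$.

The entries of $Q_{SS}+D_{SS}$ have nonnegative valuation. Its determinant is $\det Q_{SS}$ plus terms of valuation greater than $\delta$. Since $v(\det Q_{SS})\le\delta$, this determinant is nonzero and has valuation at most $\delta$. Cramer's rule now gives $v(x_j)>(v(x_j)+\delta)-\delta$, which is impossible.
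\end{proof}

The test does not depend on $b$. For example, let $A_1,\dots,A_n$ be the columns of $A$. By Hadamard's inequality, $p=\frac12+2^{-j}$ passes the test whenever $j\ge2$ and $2^j>\lambda\prod_i\max\{1,\|A_i\|\}^6$.

If $A$ does not have full column rank, the test says nothing about stationary points with dependent active columns. It does cover every stationary point at which the reduced Hessian $Q-(1-p)D$ is positive semidefinite, because $Q$ is then positive definite. Lemma~\ref{lem:linear} gives a linear rate for every run that satisfies Assumption~\ref{ass} and has such a cluster point.

\subsection{Examples of sublinear convergence}

\begin{lemma}\label{lem:slow}
Let $n=1$, $\beta>0$, $\mu\in(0,1)$ and $x^*>0$. Suppose that there are $M>0$ and an open interval $J\subset(0,\infty)$ with endpoint $x^*$ such that
\[
0<\sign(x-x^*)F'(x)\le M(x-x^*)^2\qquad(x\in J).
\]
Then for every $x^0\in J$ with $|x^0-x^*|\le\beta/(4M)$, there is a run of Algorithm~\ref{alg} with $x^k\to x^*$ and $\liminf_kk|x^k-x^*|>0$.
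\end{lemma}

\begin{proof}
Take $\alpha^k=0$ and write $e_k=|x^k-x^*|$. The iteration is
\[
x^{k+1}=x^k-\beta^{-1}\big[f'(x^k)+\lambda p(x^k+\epsilon^k)^{p-1}\big]
\]
as long as $x^k$ and the right side are positive. Suppose that $x^k\in J$ and $e_k\le\beta/(4M)$. Choose $\epsilon^k>0$, with $\epsilon^k\le\mu\epsilon^{k-1}$ if $k\ge1$, so small that the bracket lies between $\frac12F'(x^k)$ and $2F'(x^k)$. Then $x^{k+1}$ lies strictly between $x^k$ and $x^*$, and
\[
\frac{e_k}2\le e_k-\frac{2M}\beta e_k^2\le e_{k+1}\le e_k-\frac{|F'(x^k)|}{2\beta}.
\]
So the construction continues for all $k$. The upper bound gives $F'(x^k)\to0$, and thus $e_k\to0$. The lower bounds give $1/e_{k+1}-1/e_k\le4M/\beta$.
\end{proof}

Call $p$ \emph{slow} for $(f,\lambda)$ if some run of Algorithm~\ref{alg} satisfies Assumption~\ref{ass} and converges to a point $x^*$ with $\liminf_kk\|x^k-x^*\|>0$.

\begin{theorem}\label{thm:sharp}
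Let $\lambda>0$.
\begin{enumerate}
\item[(i)] For any $p_1,\dots,p_n\in(0,1)$, there is a strongly convex least squares loss on $\R^n$ for which every $p_i$ is slow.
\item[(ii)] For any $p_0\in(0,1)$, there is a convex, coercive, definable loss on $\R$ with Lipschitz derivative for which every $p\in(p_0,1)$ is slow. This loss is real analytic near the limits of the slow runs constructed below.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let
\[
f(x)=\frac\lambda2\sum_{i=1}^np_i(1-p_i)\Big(x_i-\frac{2-p_i}{1-p_i}\Big)^2.
\]
Both $F$ and the iteration separate over the coordinates. For $p=p_i$, the $i$th summand $F_i$ of $F$ satisfies $F_i'(1)=F_i''(1)=0$ and $F_i'''(1)=\lambda p(1-p)(2-p)>0$. Apply Lemma~\ref{lem:slow} to this coordinate on a small interval to the right of $1$, with any $\beta>L_f$. Start the other coordinates at $0$, with smoothing parameters so small that they remain at $0$.

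(ii) Let $a=e^{-1/p_0}$, and define
\[
f'(x)=\frac{\lambda}{e\,x\log x}\qquad(a\le x\le1/e).
\]
Extend $f'$ continuously to $\R$ with slope $1$ outside this interval. On the interval, $f(x)=\frac\lambda e\log\log(1/x)$ up to a constant, and
\[
f''(x)=-\frac{\lambda(1+\log x)}{e\,x^2\log^2x}\ge0.
\]
So $f$ is convex, coercive and definable, and $f'$ is Lipschitz. For $p\in(p_0,1)$ and $x\in(a,1/e)$, put $t=-p\log x$. Then
\[
F'(x)=\frac{\lambda p}{xt}\big(te^{-t}-e^{-1}\big).
\]
This is negative except for a double zero at $t=1$, that is, at $x^*=e^{-1/p}\in(a,1/e)$. Apply Lemma~\ref{lem:slow} on a small interval to the left of $x^*$, with any $\beta>L_f$.
\end{proof}

The loss in (ii) is analytic near each limit $e^{-1/p}$. By the \L ojasiewicz gradient inequality, these runs satisfy the KL hypothesis of the rate theorem in \cite{WZW}. Thus convexity, definability and the KL property together do not imply the conclusion of Theorem~\ref{thm:main}. The example also shows that Definition~\ref{def:class} cannot be enlarged to allow logarithms alongside exponentials.

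\end{document}
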